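\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\conv}{conv}

\title{Short Convergence Proofs for Projection Algorithms\\
in Concave Minimization over Nonconvex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hager, Phan, and Zhu proved convergence theorems for a gradient projection
algorithm and a nonmonotone approximate Newton algorithm that minimize a
concave function over a compact set. We derive each theorem from one chain
of inequalities in which a feasible comparison point is left free. Setting
this point equal to the current iterate shows that the objective values
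converge. Holding it fixed shows that every accumulation point is a fixed
point of the iteration. For the nonmonotone algorithm, the key is that the
line search test and the concavity inequality add up to exactly the
quadratic model being minimized. The convergence proofs need no estimate of
the distance between iterates and no continuity property of the projections.
\end{abstract}

\noindent{\bf Key words.}
concave minimization, gradient projection, approximate Newton,
nonmonotone line search, sparse principal component analysis

\section{Introduction}
Sparse principal component analysis looks for a direction of large variance
that involves few variables. For a positive definite covariance matrix
$\Sigma$, one minimizes $-x\tr\Sigma x$ over the unit vectors with at most
$\kappa$ nonzero entries. This is an instance of
\begin{equation}\label{pb}
\min\{f(x) : x\in\Omega\},
\end{equation}
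with $f$ concave and $\Omega\subset\R^n$ compact but possibly nonconvex.
In \cite{JNRS} and \cite{LT}, such problems are solved by repeatedly
optimizing a linearization of the objective.

In \cite{HPZ}, Hager, Phan, and Zhu add a quadratic term to the
linearization. A positive coefficient gives the gradient projection
algorithm, the subject of the result that they call their main theorem
\cite[Thm.~2.6]{HPZ}. The proof uses a descent lemma, a summation, two
nested subsequences, and a lemma on the closedness of the projection.
A negative coefficient, together with the nonmonotone line search of
Grippo, Lampariello, and Lucidi \cite{GLL}, gives the approximate Newton
algorithm. Its convergence theorem \cite[Thm.~3.4]{HPZ} is harder, and the
proof has two stages. First, the argument of \cite[Lem.~4]{WNF} is invoked
to show that the objective values converge and $\|x_{k+1}-x_k\|\to0$.
That argument, which goes back to \cite{GLL}, is an induction on limits
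that moves backward from the largest recent objective value and uses
uniform continuity at each step. Second, an auxiliary sequence of model
minimizers is shown to approach the iterates, and a closedness lemma for
the farthest point map is applied.

The backward induction remains the usual tool for this line search; see
\cite[Prop.~4.1]{KM}, \cite[Lem.~3.7]{LMS}, and \cite[Prop.~4.1]{JW}.
The work closest to ours is that of Jia and Wang \cite{JW}, on proximal
gradient methods with a positive quadratic coefficient and a locally
Lipschitz gradient. In the proof of \cite[Prop.~5.1]{JW}, they combine the
line search test with the descent lemma to show that the gap between the
reference value and the objective value shrinks by at most a fixed factor
per iteration. Our estimates (\ref{half}) and (\ref{window}) below rest on
the same idea, for which we claim no priority. In \cite{JW}, the factor
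depends on a Lipschitz constant and a step size bound, and the estimate is
used to bound step lengths after the backward induction has been carried
out. Stationarity is deduced there from the vanishing of the steps.

Here we prove both convergence theorems of \cite{HPZ} in full, without
appeal to any earlier result. The new ingredient is inequality (\ref{key}),
which bounds the quadratic model from below, on all of $\Omega$, by
objective values alone. At the current iterate it gives the gap estimate
with the absolute factor $2$, and this replaces the first stage described
above. At any other feasible point it gives stationarity directly, so the
second stage disappears. The theorems also become somewhat stronger.
Accumulation points of the gradient projection algorithm are shown to be
fixed points, and one of the two safeguards in the approximate Newton
algorithm is shown to be unnecessary.

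Section~\ref{GP} treats gradient projection. Section~\ref{AN} carries the
same argument over to the approximate Newton algorithm, and then recovers
the rate estimate \cite[Thm.~3.5]{HPZ}.

\medskip
{\bf Notation.}
Throughout, $\Omega$ is nonempty and compact, and $f$ is differentiable at
each point of $\Omega$. In particular, $f$ is bounded on $\Omega$.
As in \cite{HPZ}, $\nabla f(x)$ is a row vector and $g(x)$ is its
transpose. Iterations start from some $x_0\in\Omega$, and we abbreviate
$f_k=f(x_k)$ and $g_k=g(x_k)$. The nonempty sets $P_\Omega(z)$ and
$Q_\Omega(z)$ consist of the points of $\Omega$ that are, respectively,
nearest to $z$ and farthest from $z$ in the Euclidean norm $\|\cdot\|$.
We write $\conv(\Omega)$ for the convex hull.

\section{Gradient projection algorithm}\label{GP}
Both algorithms are built on the model
\[
q_\alpha(x,y)=\nabla f(x)(y-x)+\frac{\alpha}{2}\|y-x\|^2 ,
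\]
which vanishes at $y=x$ and is nondecreasing in $\alpha$.
For $\alpha\ne0$, it differs from
$\frac{\alpha}{2}\|y-(x-g(x)/\alpha)\|^2$ by a term independent of $y$.
Thus
\begin{equation}\label{square}
\arg\min_{y\in\Omega} q_\alpha(x,y)=
\begin{cases}
P_\Omega(x-g(x)/\alpha) & \text{if } \alpha>0,\\
Q_\Omega(x-g(x)/\alpha) & \text{if } \alpha<0.
\end{cases}
\end{equation}
The first case gives the gradient projection algorithm
\begin{equation}\label{gp}
x_{k+1}\in P_\Omega(x_k-s_kg_k),\qquad s_k>0 .
\end{equation}
The following result contains \cite[Thm.~2.6]{HPZ}.

\begin{theorem}\label{thmGP}
Let $f:\R^n\to\R$ be concave and let the $x_k$ satisfy {\rm(\ref{gp})}.
\begin{itemize}
\item[\rm(a)] The values $f_k$ are nonincreasing, and
$\nabla f(x_k)(x_{k+1}-x_k)\to0$.
\item[\rm(b)] If $x^*$ is an accumulation point of the $x_k$ and
$s_k\to s^*$, then $\nabla f(x^*)(y-x^*)\le0$ for every
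$y\in P_\Omega(x^*-s^*g(x^*))$.
\item[\rm(c)] If, in addition, $g$ is continuous at $x^*$, then
$x^*\in P_\Omega(x^*-s^*g(x^*))$. In particular, this set contains a point
$y^*$ with $\nabla f(x^*)(y^*-x^*)=0$, namely $y^*=x^*$.
\end{itemize}
\end{theorem}

\begin{proof}
By concavity, the positivity of $s_k$, and (\ref{square}), every
$y\in\Omega$ satisfies
\begin{equation}\label{chain}
f_{k+1}-f_k\;\le\;\nabla f(x_k)(x_{k+1}-x_k)
\;\le\; q_{1/s_k}(x_k,x_{k+1})\;\le\; q_{1/s_k}(x_k,y).
\end{equation}
For $y=x_k$, the right end is zero. Hence the bounded sequence $f_k$ is
nonincreasing, the left end tends to zero, and (a) follows.

If $s^*=0$, then (b) and (c) hold because $P_\Omega(x^*)=\{x^*\}$.
If $s^*>0$, then $P_\Omega(x^*-s^*g(x^*))$ is the set of minimizers of
$q_{1/s^*}(x^*,\cdot)$ over $\Omega$. Any minimizer $y$ satisfies
\[
\nabla f(x^*)(y-x^*)\le q_{1/s^*}(x^*,y)\le q_{1/s^*}(x^*,x^*)=0,
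\]
which is (b). Finally, fix any $y\in\Omega$ in (\ref{chain}) and let
$x_k\to x^*$ along a subsequence. We obtain $0\le q_{1/s^*}(x^*,y)$, so
$x^*$ is itself a minimizer, which is (c).
\end{proof}

Taking the limit with the comparison point held fixed is a familiar device
for monotone methods; compare the conditional gradient analyses in
\cite{JNRS,LT}. The next section shows how to use it when the model no
longer majorizes the change in $f$ and the objective values may increase.

\section{Approximate Newton algorithm}\label{AN}
In this section, as in \cite{HPZ}, $f$ is strongly concave on $\Omega$ in
the sense that for some $\mu<0$,
\begin{equation}\label{strong}
f(y)\le f(x)+q_\mu(x,y)\qquad\text{for all } x,y\in\Omega .
\end{equation}
For $f(x)=-x\tr\Sigma x$, one can take $\mu=-2\lambda_{\min}(\Sigma)$.
Given an integer memory $M\ge1$, the reference values of the line search
are $F_0=f_0$ and
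\[
F_k=\max\{f_{k-j}: 0\le j<\min(k,M)\},\qquad k\ge1 .
\]
We use only the following evident properties, valid for all $k\ge0$:
\begin{equation}\label{F}
f_k\le F_k,\qquad F_{k+1}\le\max\{F_k,f_{k+1}\},\qquad
F_{k+M}=\max\{f_{k+1},\dots,f_{k+M}\}.
\end{equation}
With its stopping test omitted, the algorithm of \cite{HPZ} reads as
follows.

\begin{quote}
{\sc Nonmonotone approximate Newton algorithm.}
Fix $\sigma\in(0,1)$ and $\alpha_{\min}\le\alpha_{\max}<0$.
For $k=0,1,2,\dots$:
\begin{itemize}
\item[1.] Pick $\beta_k\in[\alpha_{\min},\alpha_{\max}]$.
\item[2.] For $\alpha=\beta_k,\ \sigma\beta_k,\ \sigma^2\beta_k,\dots$,
compute a point $z\in Q_\Omega(x_k-g_k/\alpha)$, until
\begin{equation}\label{test}
f(z)\le F_k+\frac{\alpha}{2}\|z-x_k\|^2 .
\end{equation}
\item[3.] Put $\alpha_k=\alpha$ and $x_{k+1}=z$.
\end{itemize}
\end{quote}

We begin by checking that the line search ends. This is
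\cite[Prop.~3.2]{HPZ}, and the proof is a condensed form of the one given
there.

\begin{proposition}\label{step}
Under {\rm(\ref{strong})}, Step~$2$ ends after finitely many trials, and
\[
\alpha_k\le\bar\alpha:=\max\{\alpha_{\max},\sigma\mu/2\}<0 .
\]
\end{proposition}

\begin{proof}
By (\ref{square}), each trial point has
$q_\alpha(x_k,z)\le q_\alpha(x_k,x_k)=0$. Once $\alpha\ge\mu/2$,
\[
f(z)-F_k\le q_\mu(x_k,z)\le q_{2\alpha}(x_k,z)
=q_\alpha(x_k,z)+\frac{\alpha}{2}\|z-x_k\|^2
\le\frac{\alpha}{2}\|z-x_k\|^2 ,
\]
so the trial is accepted. Either $\alpha_k=\beta_k\le\alpha_{\max}$, or
the value $\alpha_k/\sigma$ was rejected and is therefore less than
$\mu/2$.
\end{proof}

The next result is \cite[Thm.~3.4]{HPZ}, with the explicit value
$\bar\alpha$ in place of an unspecified negative number.

\begin{theorem}\label{thmAN}
Suppose that $g$ is continuous on $\Omega$ and that {\rm(\ref{strong})}
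holds. Then the values $f_k$ of the approximate Newton algorithm have a
finite limit $f^*$. Every accumulation point $x^*$ of the $x_k$ minimizes
$q_{\bar\alpha}(x^*,\cdot)$ over $\Omega$; that is,
$x^*\in Q_\Omega(x^*-g(x^*)/\bar\alpha)$. Moreover,
\begin{equation}\label{nc}
\nabla f(x^*)(y-x^*)\ge0\qquad\text{for all } y\in\conv(\Omega).
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{strong}) and (\ref{test}),
\begin{equation}\label{two}
f_{k+1}-f_k\le\nabla f(x_k)(x_{k+1}-x_k)
\qquad\text{and}\qquad
f_{k+1}-F_k\le\frac{\alpha_k}{2}\|x_{k+1}-x_k\|^2 .
\end{equation}
The right sides add up to $q_{\alpha_k}(x_k,x_{k+1})$, the minimum of the
model. Since $\alpha_k\le\bar\alpha$, we get
\begin{equation}\label{key}
2f_{k+1}-f_k-F_k\;\le\; q_{\alpha_k}(x_k,y)\;\le\; q_{\bar\alpha}(x_k,y)
\qquad\text{for all } y\in\Omega .
\end{equation}

Because $f_{k+1}\le F_k$, the bounded sequence $F_k$ is nonincreasing by
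(\ref{F}); let $f^*$ be its limit. For $j\ge k$, inequality (\ref{key}) at
iteration $j$ with $y=x_j$ gives $2f_{j+1}\le f_j+F_j\le f_j+F_k$, or
\begin{equation}\label{half}
F_k-f_j\le2(F_k-f_{j+1}).
\end{equation}
By (\ref{F}), $F_{k+M}=f_{k+i}$ for some $1\le i\le M$. Applying
(\ref{half}) for $j=k,\dots,k+i-1$ yields
\begin{equation}\label{window}
0\le F_k-f_k\le2^M(F_k-F_{k+M}).
\end{equation}
The right side tends to zero, so $f_k\to f^*$.

Consequently, the left side of (\ref{key}) tends to zero. Fix $y\in\Omega$
and let $x_k\to x^*$ along a subsequence to obtain
$0\le q_{\bar\alpha}(x^*,y)$. Thus $x^*$ minimizes
$q_{\bar\alpha}(x^*,\cdot)$, and (\ref{square}) gives the stated inclusion.
Finally, $\nabla f(x^*)(y-x^*)\ge q_{\bar\alpha}(x^*,y)\ge0$ on $\Omega$,
and (\ref{nc}) follows since the left side is affine in $y$.
\end{proof}

\begin{remark}
The bound $\alpha_k\ge\alpha_{\min}$ enters the proof in \cite{HPZ}, but
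it is not used here. All results of this section hold for arbitrary
$\beta_k\le\alpha_{\max}$.
\end{remark}

\begin{remark}
In \cite{HPZ}, the value $M=0$ denotes the variant with no line search.
The convergence proof given there requires $M\ge1$, and this restriction
cannot be removed. Let $\Omega=\{-1,1\}$, $f(x)=x-x^2$, and $\beta_k=-4$.
Then (\ref{strong}) holds with $\mu=-2$, while $q_{-4}(1,-1)=-6$ and
$q_{-4}(-1,1)=-2$ are both negative. Without a line search, the iterates
alternate between $1$ and $-1$, and the values between $0$ and $-2$.
\end{remark}

Although step lengths were not estimated above, bounds for them are now
easy to obtain. Define
\[
E_k=\|x_{k+1}-x_k\|\qquad\text{and}\qquad
r_k=\frac{|\mu|}{2}E_k^2+\max_{y\in\Omega}\nabla f(x_k)(x_k-y).
\]
Both terms of $r_k$ are nonnegative, and the second measures the violation
of (\ref{nc}) at $x_k$. The last assertion of the next theorem is
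\cite[Thm.~3.5]{HPZ}, and the summation over blocks of length $M$ is taken
from the proof given there.

\begin{theorem}\label{rate}
Under the hypotheses of Theorem~$\ref{thmAN}$, for every $k\ge1$,
\begin{equation}\label{bounds}
\sum_{j=0}^\infty r_j\le(M2^M+2)(f_0-f^*)
\qquad\text{and}\qquad
\min_{0\le j<kM}r_j\le\frac{2(f_0-f^*)}{k}.
\end{equation}
In particular, $\sum_j E_j^2<\infty$, and
$\min\{E_j:0\le j<kM\}\le c/\sqrt{k}$ with $c=2\sqrt{(f_0-f^*)/|\mu|}$.
\end{theorem}

\begin{proof}
The first inequality of (\ref{two}) discards the term $\frac{\mu}{2}E_k^2$
supplied by (\ref{strong}). If we retain it, then (\ref{key}) at iteration
$j$, together with $q_{\bar\alpha}(x_j,y)\le\nabla f(x_j)(y-x_j)$, gives
\begin{equation}\label{r}
r_j\le(F_j-f_j)+2(f_j-f_{j+1})\le2(F_j-f_{j+1}).
\end{equation}
By telescoping, $\sum_j(f_j-f_{j+1})=f_0-f^*$ and
$\sum_j(F_j-F_{j+M})\le M(f_0-f^*)$. Hence (\ref{window}) and (\ref{r})
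imply the first bound in (\ref{bounds}).

For each $i\ge0$, (\ref{F}) provides an index $j$ with $iM\le j<(i+1)M$
and $f_{j+1}=F_{(i+1)M}$. For this index, (\ref{r}) gives
$r_j\le2(F_{iM}-F_{(i+1)M})$. Summing over $i=0,\dots,k-1$ gives the
second bound. The assertions about $E_j$ follow from
$E_j^2\le2r_j/|\mu|$.
\end{proof}

\section{Conclusion}
For both algorithms of \cite{HPZ}, the quadratic model was bounded from
below on the whole feasible set by a combination of objective values:
$f_{k+1}-f_k$ for gradient projection, and $2f_{k+1}-f_k-F_k$ for the
approximate Newton algorithm. Evaluating the bound at the current iterate
forced this combination to tend to zero. Evaluating it at a fixed feasible
point then showed that each accumulation point minimizes its own model.
The backward induction on limits, the auxiliary sequence, and the
closedness lemmas for $P_\Omega$ and $Q_\Omega$ were not needed.

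\end{document}
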